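# ON THE EXACT CONVERGENCE RATE AND THE WEAK CONVERGENCE OF PROJECTION DYNAMICAL SYSTEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient dynamical system with metric projection, introduced by Alber and Yao for convex minimization in a uniformly convex and uniformly smooth Banach space $B$. Under their hypotheses (a bounded level set, a gradient bounded on bounded sets, and step sizes between two positive constants), we prove that the error in the functional is $O(t\rho_B(1/t))$, where $\rho_B$ is the modulus of smoothness. This is the exact worst-case order in every such space of dimension at least two, and it improves their exponent in $L^p$ for all $p\ne2$. For infinite-dimensional $B$ we prove that all trajectories converge weakly under these hypotheses if and only if $B$ is a Hilbert space. We also give a nonconvergent trajectory of a constrained problem in three-dimensional $l^p$, $p\neq2$. Thus weak continuity of the duality mapping does not ensure weak convergence, contrary to an assertion of Alber and Yao.

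*Key words and phrases:* Banach spaces, duality mappings, projection dynamical systems, modulus of smoothness, convergence rate, weak convergence, characterization of Hilbert spaces.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space of dimension at least two which is uniformly convex and uniformly smooth. We write $\|\cdot\|_*$ for the norm of $B^*$ and $\langle\phi,x\rangle$ for the pairing.

The normalized duality mapping $J:B\to B^*$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$. It is a homeomorphism whose inverse is the duality mapping $J^*$ of $B^*$, and $J(cx)=cJx$ for real $c$. It is uniformly monotone on bounded sets [1]: for $R,\varepsilon>0$ there is $\chi(R,\varepsilon)>0$ such that

$$\langle Jx-Jy,x-y\rangle\ge\chi(R,\varepsilon)\quad\text{if } \|x\|,\|y\|\le R,\ \ \|x-y\|\ge\varepsilon. \tag{1.1}$$

For $s>0$ put

$$\rho_B(s)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|=1,\ \|y\|=s\Big\},\qquad h_B(s)=\frac{\rho_B(s)}{s}.$$

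The function $h_B$ is positive and nondecreasing, and tends to $h_B(0):=0$ as $s\to0$. By Figiel's inequality ([10]; see also [13, Section 1.e]), there is an absolute constant $L$ such that

$$h_B(ks)\le Lk\,h_B(s),\qquad k\ge1,\ s>0. \tag{1.2}$$

Equivalently, $r\,h_B(a/r)\le Lr'h_B(a/r')$ for $a>0$ and $0<r\le r'$. For $u\ne0$ and any $w$ we have

$$0\le\|u+w\|-\|u\|-\frac{\langle Ju,w\rangle}{\|u\|}\le2\|w\|\,h_B\Big(\frac{\|w\|}{\|u\|}\Big). \tag{1.3}$$

The left inequality is convexity of the norm. The right one follows by adding the middle expressions for $w$ and $-w$.

We write $x\perp y$ if $\langle Jx,y\rangle=0$, that is, if $\|x\|\le\|x+ry\|$ for all real $r$. We shall use the following theorem of James [12]: *a normed space of dimension at least three is an inner product space if and only if $x\perp z$ and $y\perp z$ always imply $x+y\perp z$.*

By a *problem* we mean a closed convex set $G\subseteq B$, a point $x_0\in G$, and a functional $f$ which is convex and Fréchet differentiable on an open convex set containing $G$. We always require that the set $\mathcal N$ of minimizers of $f$ on $G$ be nonempty, and denote the minimum by $f^*$. Our subject is the system

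$$\dot x(t)+x(t)=P_G\big(x(t)-\alpha(t)J^*\nabla f(x(t))\big),\qquad x(0)=x_0. \tag{1.4}$$

Here $P_G$ is the metric projection, and $\alpha$ is positive, measurable and locally bounded. A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to G$ satisfying (1.4) almost everywhere. We set $\Delta(t)=f(x(t))-f^*$. As in [2], the positive results concern any trajectory that exists. In the examples existence is proved.

In a Hilbert space, Bruck [7] proved weak convergence of the gradient flow of a convex functional which has a minimizer, and Baillon [4] showed that the convergence need not be strong. For (1.4) with constant $\alpha$ and locally Lipschitz gradient, weak convergence and the rate $O(1/t)$ go back to Antipin [3] in $\mathbb R^n$ and Bolte [5] in Hilbert spaces. May [14] allowed variable steps and obtained a little-$o$ rate there. Outside inner product spaces the usual tools fail. Ohta [15] proved that contractivity of convex gradient flows characterizes Euclidean norms among strictly convex norms on $\mathbb R^n$. Richtárik and Qian [17] showed that the distance to the solution can increase for a related discrete method.

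Alber and Yao [2, Theorem 2.2] studied (1.4) in $B$ under the following conditions:

- **(A1)** the set $\{x\in G: f(x)\le f(x_0)\}$ is bounded;
- **(A2)** $\nabla f$ is bounded on bounded subsets of $G$;
- **(A3)** $0<\alpha_1\le\alpha(t)\le\alpha_2$.

Their theorem has two main conclusions. The first is a rate for $\Delta(t)$ which involves both the modulus of convexity and the modulus of smoothness. The second is weak convergence of $x(t)$ when $\mathcal N$ is a singleton or $J$ is sequentially weakly continuous. We know of no later improvement of either conclusion outside Hilbert spaces.

In Section 2 we prove that $\Delta(t)=O(h_B(1/t))$ under (A1)–(A3), and that this is the exact worst-case order in each space $B$. For $l^p$, $L^p$ and $W^p_m$ the comparison is as follows.

| | [2] | Theorem 2.1 |
|---|---|---|
| $1<p\le2$ | $O\big(t^{-(p-1)/(3-p)}\big)$ | $O\big(t^{-(p-1)}\big)$ |
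| $2\le p<\infty$ | $O\big(t^{-1/(p-1)}\big)$ | $O(t^{-1})$, without (A2) |

The upper estimate also covers vanishing and unbounded steps, and has a counterpart for the generalized projection.

In Section 3 we show that, among infinite-dimensional spaces $B$, weak convergence of all trajectories under (A1)–(A3) characterizes Hilbert spaces. In every other such space it fails already without constraints, and also for a $C^\infty$ functional on a ball. Section 4 gives a constrained counterexample in dimension three. In particular, the assertion of [2] concerning weakly continuous $J$ is false.

## 2. Convergence Rate of Gradient Dynamical Systems

Put

$$\beta(t)=\min\{1,\alpha(t)\},\qquad \tau(t)=2+\int_0^t\beta(t')\,dt'.$$

The proof in [2] passes through estimates of $\|\dot x\|$, which is where the modulus of convexity enters. We compare the projected point directly with a point of the segment joining $x(t)$ to $\mathcal N$. This device comes from the analysis of the conditional gradient method [11]; see [17] for a recent use in general norms. Rates governed by $\rho_B$ also occur in convex approximation [8].

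**Theorem 2.1.** *Let $x(t)$ be a trajectory of (1.4), and let $T,D,\Lambda>0$ satisfy*

$$\operatorname{dist}(x(t),\mathcal N)\le D,\qquad\|\nabla f(x(t))\|_*\le\Lambda\qquad(0\le t\le T).$$

*Then:*

(i) *$\Delta$ is nonincreasing, and*

$$\Delta(T)\le\frac{4\Delta(0)}{\tau(T)^2}+4L\Lambda D\,h_B\Big(\frac{2D}{\Lambda\tau(T)}\Big). \tag{2.1}$$

(ii) *If $\rho_B(s)\le\kappa s^2$ for all $s$, the last term of (2.1) may be replaced by $8\kappa D^2/\tau(T)$.*

(iii) *If (A1) and (A2) hold and $\tau(t)\to\infty$, then $x(t)$ is bounded, $\Delta(t)=O(h_B(1/\tau(t)))$, and all weak accumulation points of $x(t)$ lie in $\mathcal N$. If moreover $\mathcal N$ is a singleton, $x(t)$ converges weakly. In the spaces described in (ii), condition (A2) may be omitted.*

*Proof.* Fix a time at which (1.4) holds and put $\gamma=\|\nabla f(x)\|_*$. If $\gamma=0$, then $\Delta=\dot\Delta=0$. Suppose $\gamma>0$, and let $u=-\alpha J^*\nabla f(x)$. Then $\|u\|=\alpha\gamma$ and $Ju/\|u\|=-\nabla f(x)/\gamma$.

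For every $w\in G-x$, the definition of $P_G$ gives $\|u-\dot x\|\le\|u-w\|$. We estimate the left side from below and the right side from above by (1.3), and obtain

$$\dot\Delta=\langle\nabla f(x),\dot x\rangle\le\langle\nabla f(x),w\rangle+2\gamma\|w\|\,h_B\Big(\frac{\|w\|}{\alpha\gamma}\Big). \tag{2.2}$$

The choice $w=0$ shows that $\dot\Delta\le0$.

Now let $t\le T$, $s=2\beta/\tau\in(0,1]$ and $w=s(P_{\mathcal N}x-x)$. Then $\|w\|\le sD$ and $s/\alpha\le2/\tau$, and convexity gives $\langle\nabla f(x),w\rangle\le-s\Delta$. Hence

$$\frac{d}{dt}(\tau^2\Delta)=\tau^2(\dot\Delta+s\Delta)\le4\beta D\cdot\gamma\tau\,h_B\Big(\frac{2D}{\gamma\tau}\Big). \tag{2.3}$$

Since $\gamma\tau\le\Lambda\tau(T)$, inequality (1.2) bounds the right side by

$$4\beta DL\Lambda\tau(T)\,h_B\Big(\frac{2D}{\Lambda\tau(T)}\Big).$$

Integration over $[0,T]$ gives (2.1). In case (ii), the right side of (2.3) is at most $8\kappa D^2\beta$, and we integrate in the same way.

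Under (A1), monotonicity of $\Delta$ makes the trajectory bounded, so $D$ can be chosen independently of $T$. Under (A2) the same is then true of $\Lambda$, which is not needed in case (ii). By (1.2), $h_B(s)\ge s\,h_B(1)/L$ for $s\le1$, and the rate in (iii) follows. The remaining claims follow from reflexivity, weak closedness of $G$ and weak lower semicontinuity of $f$ on $G$. ∎

The next theorem gives a matching lower estimate in every space.

**Theorem 2.2.** *Let $T,D,\Lambda>0$, put $A=\int_0^T\alpha(t)\,dt$, and suppose that $4\Lambda A\ge D$. There is a problem, with $f$ linear of norm $\Lambda$ and $G$ a segment of length $D$, whose unique trajectory satisfies*

$$\Delta(T)\ge\frac{\Lambda D}{16}\,h_B\Big(\frac{D}{8\Lambda A}\Big). \tag{2.4}$$

*Proof.* Put $\sigma=D/(2\Lambda A)$, $r=\sigma/4\le1/2$ and

$$\bar\rho=\sup\{\|w+\sigma d\|-1:\ \|w\|=\|d\|=1,\ w\perp d\}.$$

We first verify the standard comparison $\rho_B(r)\le\bar\rho$. Given $\|w\|=1$ and $\|y\|=r$, write $y=aw+z$ with $a=\langle Jw,y\rangle$. Then $|a|\le r$, $w\perp z$ and $\|z\|/(1\pm a)\le4r=\sigma$. By convexity of the norm,

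$$\|w\pm y\|=(1\pm a)\Big\|w\pm\frac{z}{1\pm a}\Big\|\le(1\pm a)(1+\bar\rho).$$

Adding the two inequalities proves the comparison.

We can therefore choose unit vectors $w\perp d$ such that $u=w+\sigma d$ satisfies $\|u\|-1\ge\rho_B(r)/2$. Then

$$m:=\frac{\langle Ju,d\rangle}{\|u\|}=\frac{\langle Ju,u-w\rangle}{\sigma\|u\|}\ge\frac{\|u\|-1}{\sigma}\ge\frac{h_B(r)}{8}.$$

Take

$$f(x)=-\Lambda\frac{\langle Ju,x\rangle}{\|u\|},\qquad G=\{\xi d:0\le\xi\le D\},\qquad x_0=0.$$

We have $-J^*\nabla f=\Lambda u/\|u\|$. Since $w\perp d$, the projection of $cw+\xi d$ onto $G$ is $\min\{\xi,D\}d$ for $\xi\ge0$. Thus for $x=\xi d$ the system (1.4) becomes

$$\dot\xi=\min\{D-\xi,\ \alpha\Lambda\sigma/\|u\|\},\qquad\xi(0)=0.$$

This equation has a unique global solution. It stays in $[0,D]$, and $\xi(T)\le\Lambda\sigma A=D/2$. Therefore $\Delta(T)=\Lambda m(D-\xi(T))\ge\Lambda Dh_B(r)/16$. ∎

Fix $\Lambda$, $D$ and a function $\alpha$ satisfying (A3). By (1.2), (2.1) and (2.4), the supremum of $\Delta(T)$ over all problems with $\operatorname{diam}G\le D$ and $\|\nabla f\|_*\le\Lambda$ on $G$ has exact order $h_B(1/T)=T\rho_B(1/T)$ as $T\to\infty$.

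**Remark 2.3.** In $l^p$, $L^p$ and $W^p_m$ one has $\rho_B(s)\le s^p/p$ for $p\le2$ and $\rho_B(s)\le(p-1)s^2$ for $p\ge2$ (see [2]). This gives the table of Section 1.

The problem in Theorem 2.2 depends on $T$, but in $l^p$ the exponents cannot be improved for fixed problems either. Let $q=p/(p-1)$, $k\ge3$, $\alpha\equiv1$, $G=[0,e_2]$ and $x_0=e_2$, where $e_2$ is the second coordinate vector. For $p\le2$ take $f(x)=x_1+|x_2|^k/k$. Then $-\dot x_2\le x_2^{(k-1)(q-1)}$, so

$$\Delta(t)\ge c\,t^{-k/((k-1)(q-1)-1)}\qquad(t\ge1)$$

with $c>0$. The exponent tends to $-(p-1)$ as $k\to\infty$. For $p\ge2$, the functional $|x_2|^k/k$ gives the order $t^{-k/(k-2)}$.

The same comparison applies to the second system of [2],

$$\dot x+x=\pi_G\big(Jx-\alpha(t)\nabla f(x)\big),\qquad x(0)=x_0, \tag{2.5}$$

where the generalized projection $\pi_G\phi$ minimizes $\|y\|^2-2\langle\phi,y\rangle$ over $y\in G$ [1]. Here (A2) is not needed in any space.

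**Theorem 2.4.** *Suppose that $\alpha(t)\ge\alpha_1>0$ and that the set in (A1) lies in the ball $\|x\|\le R$, $R>0$. Then every trajectory of (2.5) satisfies*

$$\Delta(T)\le\frac{4\Delta(0)}{(T+2)^2}+\frac{8R^2}{\alpha_1}\Big[\frac1{T+2}+L\,h_B\Big(\frac4{T+2}\Big)\Big].$$

*Proof.* Let $W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2\ge0$. The point $x+\dot x$ minimizes $2\alpha\langle\nabla f(x),y-x\rangle+W(x,y)$ over $y\in G$. Hence, for $w\in G-x$,

$$\dot\Delta\le\langle\nabla f(x),w\rangle+\frac{W(x,x+w)}{2\alpha_1}.$$

Taking $w=0$ gives $\dot\Delta\le0$, so $\|x(t)\|\le R$. By (1.3),

$$\begin{aligned}W(x,x+w)&=(\|x+w\|-\|x\|)^2+2\big(\|x\|\|x+w\|-\langle Jx,x+w\rangle\big)\\&\le\|w\|^2+4\|x\|\|w\|\,h_B(\|w\|/\|x\|),\end{aligned}$$

where the last term is absent if $x=0$. Take $w=2(x^*-x)/(t+2)$ with $x^*\in\mathcal N$, so that $\|w\|\le4R/(t+2)$. For $t\le T$, (1.2) yields

$$\frac{d}{dt}\big((t+2)^2\Delta\big)\le\frac{8R^2}{\alpha_1}\Big[1+L(T+2)\,h_B\Big(\frac4{T+2}\Big)\Big].$$

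It remains to integrate. ∎

We do not claim a matching lower estimate for (2.5).

## 3. Weak Convergence in Infinite-Dimensional Spaces

**Theorem 3.1.** *Let $B$ be infinite-dimensional, uniformly convex and uniformly smooth, and fix $\alpha$ satisfying (A3). The following are equivalent:*

(i) *the norm of $B$ is generated by an inner product;*

(ii) *for every problem satisfying (A1) and (A2), every trajectory of (1.4) converges weakly;*

(iii) *for every problem, every trajectory of (1.4) is bounded.*

The new part is contained in the next theorem, which concerns the unconstrained system

$$\dot x=-J^*\nabla f(x),\qquad x(0)=0. \tag{3.1}$$

Call $f:B\to\mathbb R$ *regular* if it is convex, attains its minimum, and is of class $C^\infty$ with each derivative of order at least one bounded on $B$.

**Theorem 3.2.** *Let $B$ be as in Theorem 3.1, and suppose that its norm is not generated by an inner product. For each of the following properties there is a regular $f$ such that (3.1) has a unique solution on $[0,\infty)$, and this solution has the property:*

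(i) *the range of $x(t)$ is relatively compact in norm, but $x(t)$ has no weak limit;*

(ii) *$\|x(t)\|\to\infty$.*

The functional will be constant along a direction $e$. By the theorem of James, steps orthogonal to $e$ can nevertheless add up to $e$. Infinite dimension lets us repeat such steps along a descent path of infinite length which converges modulo $e$. We first construct a polygon and then a functional whose trajectory follows it.

**Definition 3.3.** Let $e$ be a unit vector. A sequence of nonzero vectors $v_n\to0$, with $g_n=Jv_n/\|v_n\|$, is a *descent chain with axis $e$* if

- (a) $\langle g_n,e\rangle=0$ for all $n$;
- (b) $\mu_n:=\inf_{m>n}\langle g_n,v_{n+1}+\dots+v_m\rangle>0$ for all $n$;
- (c) $v_1+\dots+v_n=y_n+\xi_ne$, where $\xi_n\in\mathbb R$ and $y_n$ converges in norm.

**Lemma 3.4.** *Under the assumptions of Theorem 3.2, there is a descent chain for which $(\xi_n)$ is bounded and not convergent. There is also one for which $\xi_n\to+\infty$.*

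*Proof. Step 1: three vectors.* By the theorem of James, there are a unit vector $e$ and vectors $a_1\perp e$, $a_2\perp e$ with $a_1+a_2\not\perp e$. Let $c(x)e$ be the metric projection of $x$ onto $\mathbb Re$, and put $Qx=x-c(x)e$. Then $Qx\perp e$ and $\|Qx\|\le\|x\|$.

Let $a_3=-Q(a_1+a_2)$. After dividing the three vectors by $c(a_1+a_2)\ne0$, we have

$$a_1+a_2+a_3=e,\qquad a_i\perp e\quad(i=1,2,3). \tag{3.2}$$

Put $E=\operatorname{span}\{a_1,a_2,a_3\}$ and $A=\sum_i\|a_i\|\ge1$.

*Step 2: tilting a vector.* Choose $0<\varepsilon\le1/16$ with $\varepsilon(A+1)<\chi(A+1,1/16)$, and put $\eta=\chi(A+1,\varepsilon)/\varepsilon$. Suppose that

$$\|b\|\le A,\quad\|w\|=1,\quad b\perp e,\quad b\perp w,\quad w\perp e.$$

We claim that $z=Q(b+\varepsilon w)$ satisfies

$$\|z\|\le A+1,\qquad|c(b+\varepsilon w)|\le\tfrac18,\qquad\langle Jz,w\rangle\ge\eta. \tag{3.3}$$

The first inequality is clear. Since $z-b=\varepsilon w-c(b+\varepsilon w)e$, the orthogonality relations give

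$$\langle Jz-Jb,z-b\rangle=\varepsilon\langle Jz,w\rangle\le\varepsilon(A+1).$$

By (1.1), $\|z-b\|<1/16$, which proves the second inequality. On the other hand, $\|z-b\|\ge\langle Jw,z-b\rangle=\varepsilon$. The same identity and (1.1) now give the third.

*Step 3: the chain.* Fix $K$ with $K\eta\ge2A(A+1)+1$. Choose a positive nonincreasing sequence $\sigma_n\to0$ with

$$\sum\sigma_n=\infty,\qquad\sum\rho_B(\sigma_n)<\infty.$$

For example, take increasing integers $N_j$ with $h_B(1/N_j)\le2^{-j}$ and repeat the value $1/N_j$ exactly $N_j$ times. Put $s_n=4(K+\varepsilon)\sigma_n+\sigma_{n+1}$. By (1.2), $\sum\rho_B(s_n)<\infty$.

Every subspace of finite codimension contains a unit vector $w$ with $Jw|_E=0$. Indeed, the map $w\mapsto Jw|_E$ is odd and continuous on the sphere of any four-dimensional subspace, and $\dim E\le3$, so the Borsuk–Ulam theorem gives a zero. This is the classical argument of Krein, Krasnosel'skii and Milman.

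Choose a unit vector $w_0$ with $Jw_0|_E=0$. At stage $n\ge1$ take a sign $\theta_n=\pm1$, specified in Step 5. Choose a unit vector $w_n$ such that $Jw_n|_E=0$ and $y\perp w_n$ for every $y$ in the finite list

$$a_1,\ a_2,\ a_3;\qquad w_k\ \ (k<n);\qquad z_{k,i}\ \ (1\le k<n);\qquad\sum_{j=k}^{n-1}s_jw_j\ \ (1\le k<n).$$

This is possible because the conditions $y\perp w_n$ are linear in $w_n$. Define

$$z_{n,0}=Q(w_{n-1}+\varepsilon w_n),\qquad z_{n,i}=Q(\theta_na_i+\varepsilon w_n)\quad(i=1,2,3).$$

Step 2 applies to all four vectors. The $n$-th *block* consists of the eight nonzero vectors

$$\sigma_nz_{n,0},\ \ \sigma_nKw_n,\ \ \sigma_nz_{n,1},\ \ \sigma_nKw_n,\ \ \sigma_nz_{n,2},\ \ \sigma_nKw_n,\ \ \sigma_nz_{n,3},\ \ \sigma_nKw_n.$$

The chain is the concatenation of the blocks. Its terms tend to zero and satisfy (a).

*Step 4: condition (b).* Consider a term $\sigma_nKw_n$. The functional $Jw_n$ vanishes on $E$ and on $w_k$ for $k>n$. It is therefore nonnegative on every later term. On the next term it equals $\varepsilon\sigma_n$ or $\sigma_{n+1}$, so (b) holds.

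Consider now a term $\sigma_nz_{n,i}$. Any sum of consecutive terms beginning with the next one has the form

$$\sigma_nKw_n+\sum_{k\ge n}t_kw_k+re+a,\qquad t_k\ge0,\quad r\in\mathbb R,\quad\|a\|\le2A\sigma_n.$$

Indeed, by (3.2) the multiples of $a_1,a_2,a_3$ in a complete block add up to a multiple of $e$, and at most two blocks are incomplete. The functional $Jz_{n,i}$ vanishes on $e$ and on $w_k$ for $k>n$. By (3.3), its value on this sum is at least $\sigma_n(K\eta-2A(A+1))\ge\sigma_n$. This proves (b).

*Step 5: the partial sums.* By (3.2) and (3.3), the sum of the first $n$ blocks is

$$\sigma_1w_0+\sum_{j=1}^ns_jw_j-\sigma_{n+1}w_n+\zeta_ne,\qquad\zeta_n=\sum_{j=1}^n\sigma_j\kappa_j,$$

where $|\kappa_j-\theta_j|\le1/2$.

We show that $\sum s_jw_j$ converges. Fix $k$ and $0<r\le1$, and put $U_n=\sum_{j=k}^ns_jw_j$, with $U_{k-1}=0$. If $\|U_{n-1}\|<r$, then $\|U_n\|\le r+s_k$. Otherwise, since $U_{n-1}\perp w_n$, (1.3) and (1.2) give

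$$\|U_n\|\le\|U_{n-1}\|+2s_nh_B(s_n/r)\le\|U_{n-1}\|+\frac{2L}{r}\rho_B(s_n).$$

Consequently,

$$\sup_{n\ge k}\|U_n\|\le r+s_k+\frac{2L}{r}\sum_{j\ge k}\rho_B(s_j).$$

Letting $k\to\infty$ and then $r\to0$ verifies the Cauchy criterion. Thus (c) holds, with $\xi_m=\zeta_n$ whenever $v_m$ belongs to the $n$-th block.

If all $\theta_n=1$, then $\zeta_n\to+\infty$. Alternatively, use the sign $+1$ until $\zeta_n\ge1$, then $-1$ until $\zeta_n\le0$, and so on. This rule uses only the blocks already constructed. Each phase ends because $\sum\sigma_n=\infty$, so $(\zeta_n)$ is bounded and not convergent. ∎

Convex functionals with prescribed descent curves or level sets were constructed in Euclidean spaces in [9] and [6]. We follow the same general plan, with a direct construction by nested smoothed maxima.

**Lemma 3.5.** *For every descent chain there is a regular $f$ such that (3.1) has a unique solution on $[0,\infty)$, with the following property. There are times $0=t_1<t_2<\dots\to\infty$ such that*

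$$\|x(t_{n+1})-x(t_n)-v_n\|\le2^{-n},\qquad\int_{t_n}^{t_{n+1}}\|\dot x\|\,dt\le\|v_n\|+2^{-n}. \tag{3.4}$$

*Proof. Step 1: parameters.* Put $u_n=v_n/\|v_n\|$ and $\gamma_n=\langle g_n,u_{n+1}\rangle$. By (b), $0<\gamma_n\le1$. Let

$$r_n=2^{-n}\min\{1,\|v_{n+1}\|,\mu_1,\dots,\mu_n\},\qquad\omega_n=\gamma_nr_n/4.$$

Let $R-1$ be the diameter in $B/\mathbb Re$ of the set of partial sums of the chain, including $0$. It is finite by (c).

Fix a convex $C^\infty$ function $\psi$ on $\mathbb R$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. By the chain rule, there is a constant $K_n$ such that $\|(\psi\circ y)^{(j)}\|\le K_n$ for $1\le j\le n$ whenever $y:B\to\mathbb R$ is smooth and $\|y^{(j)}\|\le2/\omega_n$ for $1\le j\le n$. Choose successively $0<\lambda_n\le\|v_n\|$ so that

$$20R\lambda_{n+1}<\lambda_n\min\{\gamma_n,\mu_n,\|v_n\|\},\qquad(1+K_{n+1})\lambda_{n+1}\le\lambda_n, \tag{3.5}$$

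and put $\delta_n=\lambda_n\omega_n$.

*Step 2: the curve.* For real $s$ define

$$V_n(s)=J^*\big(\psi'(s)\lambda_ng_n+(1-\psi'(s))\lambda_{n+1}g_{n+1}\big),$$

$$H_n(s)=\delta_n^{-1}\langle\lambda_ng_n-\lambda_{n+1}g_{n+1},V_n(s)\rangle.$$

Write $V=V_n(s)=J^*(ag_n+bg_{n+1})$, where $a,b\ge0$ are not both zero. Evaluating $JV$ at $u_{n+1}$ and then at $V/\|V\|$ gives

$$0<a\gamma_n+b\le\|V\|\le a\frac{\langle g_n,V\rangle}{\|V\|}+b.$$

Thus $\langle g_n,V\rangle\ge\gamma_n\|V\|$ if $a>0$. The same holds if $a=0$, since then $V=bu_{n+1}$. By (3.5),

$$H_n(s)\ge\frac{\gamma_n}{2\omega_n}\|V_n(s)\|=\frac{2}{r_n}\|V_n(s)\|>0. \tag{3.6}$$

Start at $p_1=0$. From $p_n$, reached at time $t_n$, move to $q_n=p_n+v_n$ with velocity $\lambda_nu_n$. Then follow

$$\dot x=V_n(s),\qquad\dot s=-H_n(s),$$

while $s$ decreases from $1$ to $-1$. Call this closed arc $\Gamma_n$, and its endpoint $p_{n+1}$. By (3.6), the arc is traversed in finite time and has length at most $r_n$.

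The velocities agree at the junctions, and $t_{n+1}-t_n\ge\|v_n\|/\lambda_n\ge1$. We obtain a $C^1$ curve on $[0,\infty)$ satisfying (3.4). By (a) and $\sum r_n\le1$,

$$|\langle g_k,x-x'\rangle|\le R\quad\text{for all $k$ and all points $x,x'$ of the curve.} \tag{3.7}$$

*Step 3: the functional.* Define affine functionals

$$d_n(x)=\delta_n-\langle\lambda_ng_n-\lambda_{n+1}g_{n+1},x-q_n\rangle,\qquad\ell_n=\sum_{k\ge n}d_k.$$

On $\Gamma_n$ we have $d_n=\delta_ns$. On the whole curve, (3.7) gives $|d_k|\le2R\lambda_k$. Hence the series converges uniformly on bounded sets, $\nabla\ell_n=-\lambda_ng_n$, and $|\ell_n|\le4R\lambda_n$ on the curve.

The function

$$M_n(a,b)=b+\delta_n\psi\big((a-b)/\delta_n\big)$$

is smooth and convex, and its partial derivatives are nonnegative with sum $1$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\delta_n$, and equals $\max\{a,b\}$ when $|a-b|\ge\delta_n$. Put

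$$f_{N+1}^N=0,\qquad f_n^N=M_n(\ell_n,f_{n+1}^N)\quad(n\le N).$$

Since $|f_n^{N+1}-f_n^N|\le|\ell_{N+1}|+\delta_{N+1}$, the limit $f_n=\lim_Nf_n^N$ exists uniformly on bounded sets. It is convex and $\lambda_n$-Lipschitz, and

$$f_n=M_n(\ell_n,f_{n+1}),\qquad\max\{0,\ell_n\}\le f_n\le\sup_{k\ge n}|\ell_k|+\sum_{k\ge n}\delta_k. \tag{3.8}$$

In particular, $f_n\le5R\lambda_n$ on the curve. We take $f=f_1$.

*Step 4: smoothness.* We claim that, on all of $B$,

$$\|(f_n^N)^{(j)}\|\le\lambda_{n-1}\qquad(1\le j\le n,\ \ 2\le n\le N+1).$$

This is trivial for $n=N+1$. If it holds for $n+1$, the derivatives of $y=(\ell_n-f_{n+1}^N)/\delta_n$ of orders $1,\dots,n$ are bounded by $2/\omega_n$. Those of $f_n^N=f_{n+1}^N+\delta_n\,\psi\circ y$ are then bounded by $(1+K_n)\lambda_n\le\lambda_{n-1}$. The claim follows by downward induction.

For a smooth map $F$ and $r>0$, Taylor's formula gives

$$\|F'(x)\|\le\frac2r\sup_{\|x'-x\|\le r}\|F(x')\|+\frac r2\sup_B\|F''\|.$$

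Apply this successively to $f_n^N-f_n^{N'}$ and to its derivatives. It shows that the derivatives of $f_n^N$ up to order $n-1$ converge uniformly on bounded sets. Hence $f_n$ is of class $C^{n-1}$ with bounded derivatives of orders $1,\dots,n-1$. By the recursion in (3.8), the same is true of $f$, and $n$ is arbitrary.

*Step 5: the functional near the curve.* We make three observations.

First, let $x$ be a point of the curve strictly later than $p_{n+1}$. Then

$$d_n(x)+\delta_n=-\langle\lambda_ng_n-\lambda_{n+1}g_{n+1},x-p_{n+1}\rangle<0.$$

On $(p_{n+1},q_{n+1}]$ this follows from $\lambda_n\gamma_n>\lambda_{n+1}$. Beyond $q_{n+1}$, the vector $x-p_{n+1}$ differs from a convex combination of sums $v_{n+1}+\dots+v_m$, $m>n$, by at most $\sum_{k>n}r_k\le\mu_n/2$. So $\langle g_n,x-p_{n+1}\rangle\ge\mu_n/2$, and the inequality follows from (3.5) and (3.7).

Since $\ell_n-f_{n+1}\le d_n<-\delta_n$ at $x$, we have $f_n=f_{n+1}$ near $x$. Consequently, $f=f_n$ near every point of the curve strictly later than $p_n$.

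Second, for $x\in\Gamma_n$ we have $\langle g_{n+1},q_{n+1}-x\rangle\ge\|v_{n+1}\|-r_n\ge\|v_{n+1}\|/2$. Therefore, at $x$,

$$\begin{aligned}\ell_{n+1}-f_{n+2}&=d_{n+1}+\ell_{n+2}-f_{n+2}\\&\ge\delta_{n+1}+\tfrac12\lambda_{n+1}\|v_{n+1}\|-10R\lambda_{n+2}>\delta_{n+1}.\end{aligned}$$

Thus $f_{n+1}=\ell_{n+1}$ and $f=M_n(\ell_n,\ell_{n+1})$ near $\Gamma_n$. In this neighborhood

$$-J^*\nabla f(x)=V_n\big(d_n(x)/\delta_n\big). \tag{3.9}$$

Third, $\ell_n-f_{n+1}$ strictly decreases along $[p_n,q_n]$, because $\lambda_{n+1}<\lambda_n$. It equals $\delta_n$ at $q_n$, and so exceeds $\delta_n$ on $[p_n,q_n)$. Hence $f=\ell_n$ near the open segment $(p_n,q_n)$, and $f=\ell_1$ near $p_1$. There the vector field $-J^*\nabla f$ is the constant $\lambda_nu_n$.

The curve therefore solves (3.1). Local uniqueness is clear where the field is constant. Where (3.9) holds, $s=d_n(x)/\delta_n$ satisfies $\dot s=-H_n(s)$ along any solution. Since $H_n$ is continuous and positive, separation of variables determines $s$, and then $x$. So the solution is unique.

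Finally, $f\ge0$ is Lipschitz and invariant under translations by multiples of $e$. The points $q_n$ converge in $B/\mathbb Re$, and $f(q_n)=f_n(q_n)\le5R\lambda_n\to0$. Hence $f$ attains the value $0$ and is regular. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.5 to the two chains of Lemma 3.4. By (c) and (3.4), $x(t_{n+1})-\xi_ne$ converges in norm, and the length of the trajectory over $[t_n,t_{n+1}]$ tends to zero. For the first chain, the trajectory is relatively compact and has two distinct norm accumulation points, so it has no weak limit. For the second, $\|x(t)\|\to\infty$. ∎

*Proof of Theorem 3.1.* Suppose that (i) fails, and take $f$ and $x$ from Theorem 3.2. The curve $X(t)=x\big(\int_0^t\alpha\big)$ satisfies (1.4) with $G=B$. Theorem 3.2(ii) therefore contradicts (iii).

In the case of Theorem 3.2(i), let $G$ be a closed ball containing all the points $X(t)$ and $X(t)-\alpha(t)J^*\nabla f(X(t))$. Then $X$ is still a trajectory, and (A1) and (A2) hold. This contradicts (ii). One can also keep $G=B$ and replace $f$ by the $C^1$ functional $f(x)+\max\{0,\|x\|-r\}^2$, with $r>\sup_t\|X(t)\|$.

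Suppose that (i) holds. We recall the Hilbert space argument (cf. [3, 5, 14]). For $z\in\mathcal N$, the projection inequality $\langle-\alpha\nabla f(x)-\dot x,\ z-x-\dot x\rangle\le0$ and convexity give

$$\frac{d}{dt}\,\frac{\|x-z\|^2}{2}+\alpha\dot\Delta+\alpha\Delta\le0.$$

Since $\dot\Delta\le0$, the derivative of $\frac12\|x-z\|^2+\alpha_2\Delta$ is at most $-\alpha_1\Delta$. Hence $x(t)$ is bounded, $\Delta(t)\to0$, and $\|x(t)-z\|$ has a limit for every $z\in\mathcal N$. All weak accumulation points lie in $\mathcal N$. By Opial's lemma [16], these last two properties imply weak convergence. ∎

**Remark 3.6.** Let $l^p_n$ denote $\mathbb R^n$ with the $l^p$ norm. For $1<p<\infty$, $p\ne2$, the space $l^p_2\oplus_2l^2$ is uniformly convex and uniformly smooth, and is not a Hilbert space. Its duality mapping $(a,y)\mapsto(Ja,y)$ is sequentially weakly continuous. Theorem 3.1 thus disproves the last assertion of [2, Theorem 2.2] in the case of weakly continuous $J$. The argument there uses the existence of $\lim_{t\to\infty}\langle Jx(t),\tilde x-\hat x\rangle$ for two weak accumulation points $\tilde x,\hat x$, and this limit need not exist.

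## 4. A Constrained Problem in Dimension Three

In finite dimensions $J$ is always weakly continuous, and [2, Remark 3.3] concludes that the trajectories converge. With constraints this also fails.

**Theorem 4.1.** *Let $B=l^p_3$ with $1<p<\infty$, $p\ne2$, and let $\alpha\equiv1$. There is a problem, with $G$ a compact convex body and $f$ of class $C^2$, for which (1.4) has a nonconvergent trajectory.*

*Proof.* Let $q=p/(p-1)$, $r=\max\{1,q-1\}$ and $s=\min\{1,q-1\}$. Since $r>s$, there is an integer $k\ge3$ with

$$(k-1)r>(k+1)s+1. \tag{4.1}$$

Put $y=x_1-x_2$ and $z=x_3$. Write $(a,b)=(y,z)$ if $q<2$, and $(a,b)=(z,y)$ if $q>2$. Define

$$\varphi=a^k+a^{k+1}(b-\sin\ln a)^2\quad(a>0),\qquad\varphi=0\quad(a\le0).$$

This function is of class $C^2$. As $a\downarrow0$, uniformly for $|b|\le3$,

$$\varphi_a=ka^{k-1}+O(a^k),\qquad\varphi_b=2a^{k+1}(b-\sin\ln a),$$

$$\varphi_{aa}=k(k-1)a^{k-2}+O(a^{k-1}),\qquad\varphi_{ab}=O(a^k),\qquad\varphi_{bb}=2a^{k+1}.$$

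The Hessian determinant is $2k(k-1)a^{2k-1}+O(a^{2k})$. For small $a_0>0$, therefore, $\varphi$ is convex on $\{|a|<2a_0,\ |b|<3\}$, and $|\varphi_a|,|\varphi_b|\le1/2$ there. Take

$$f=x_1+x_2+\varphi,\qquad G=\{0\le x_1+x_2\le1,\ |a|\le a_0,\ |b|\le2\}.$$

Write $[c]^\theta=|c|^\theta\operatorname{sgn}c$. Let $x\in G$ lie in the plane $\Pi=\{x_1+x_2=0\}$. With $\nu=\|\nabla f(x)\|_*^{2-q}$,

$$J^*\nabla f(x)=\nu\big((1+\varphi_y)^{q-1},\ (1-\varphi_y)^{q-1},\ [\varphi_z]^{q-1}\big).$$

The point $x-J^*\nabla f(x)$ lies outside the half-space $\{x_1+x_2\ge0\}$. Its metric projection $x+v$ onto that half-space is obtained by moving to $\Pi$ along $(1,1,0)$, because $J(1,1,0)$ vanishes on $\Pi$. This move preserves $y$ and $z$. Applying the mean value theorem to $(1+\varphi_y)^{q-1}-(1-\varphi_y)^{q-1}$, we find that $v\in\Pi$ has coordinates

$$v_a=-\nu_1[\varphi_a]^r,\qquad v_b=-\nu_2[\varphi_b]^s,$$

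where $\nu_1,\nu_2$ lie between positive constants depending only on $p$.

After decreasing $a_0$, we have $-a\le v_a<0$ and $|v_b|\le1$ whenever $0<a\le a_0$ and $|b|\le1$. At these points $x+v\in G$, and so $x+v=P_G(x-J^*\nabla f(x))$.

By Peano's theorem, $\dot x=v$ has a solution in $\Pi$ starting from $(a,b)=(a_0,0)$. Since $\dot b$ has the sign of $\sin\ln a-b$, we always have $|b|\le1$. Also, $-\dot a$ is comparable to $a^{(k-1)r}$, and $(k-1)r\ge2$. Hence the solution is global, and $a$ stays positive and decreases to $0$. It is a trajectory of (1.4).

In the variable $\zeta=-\ln a$ we have

$$\frac{db}{d\zeta}=-m(\zeta)\,[\,b+\sin\zeta\,]^s,$$

where $m(\zeta)$ is comparable to $a^{(k+1)s+1-(k-1)r}$. By (4.1), $m(\zeta)\to\infty$.

Suppose that $b\to b_\infty\ge0$. On all sufficiently late intervals where $\sin\zeta\ge1/2$, we have $b+\sin\zeta\ge1/4$. These intervals have length $2\pi/3$, so the decrease of $b$ across them tends to infinity. This contradicts $|b|\le1$. If $b_\infty<0$, the intervals where $\sin\zeta\le-1/2$ give the same contradiction. Thus $x(t)$ has no limit. ∎

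We have not determined which finite-dimensional spaces have only convergent trajectories for all constrained problems.
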